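# Melting of non-Gaussian domain walls in the all-to-all QSSEP from a quantum cavity method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the all-to-all quantum symmetric simple exclusion process (the charged Brownian SYK$_2$ model) when a non-Gaussian state is released into an otherwise empty system. The state may be the restriction of any clustering translation-invariant state of a fermion chain, or any product of identical blocks. For a subsystem containing the initially occupied region, we prove that the von Neumann entropy density converges at every time, and we give a variational formula for the limit. The dynamics enters this formula only through the charge counting statistics of the ordinary domain wall. We give two applications to products of blocks. First, the entropy of a non-Gaussian state stays below the prediction of its correlation matrix by an extensive amount, at all times. Second, for small subsystem fractions and suitable large but finite blocks, the entanglement density has a non-differentiable maximum at a finite time.

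## 1 Introduction

Random dynamics is one of the few settings in which the growth of entanglement can be computed. The quantum symmetric simple exclusion process (QSSEP) [2] is especially tractable, because its generator is quadratic. A Gaussian state stays Gaussian, and its entropy is a function of the spectrum of a random correlation matrix. This fact underlies the known stationary Page curves [3].

Bernard, Piroli and Scopa [1] extended this approach to finite times. They showed that the spectrum of a melting domain wall in the all-to-all model follows a Jacobi process, and obtained the von Neumann entropy without replicas. They also found that, for an equal bipartition, the cumulant generating function $\mathcal F(\alpha,t)$ of the charge is that of the classical exclusion process, and they asked about other initial states. Later work treated operator entanglement [5] and, by macroscopic fluctuation theory, diagonal product states on a chain [4]. The latter paper lists correlated and non-Gaussian states as an open direction.

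Such states are the natural ones if the gas interacted before its release. They also include the inputs of fermion sampling, which is believed to be hard to simulate classically [6]. For them the correlation matrix does not determine the entropy. The usual tools beyond the Gaussian case give integer Rényi entropies [7] or purity bounds [8], neither of which determines the von Neumann entropy.

In this work we solve the problem for a state $\psi$ released into the vacuum, with a subsystem that contains the region initially occupied. For a class of states that includes all clustering translation-invariant ones, we prove that the entropy density tends to

$$
s(t)=\inf_{\mathcal N}\max_q\left\{\Sigma_\psi(\mathcal N)+\mathrm{p.v.}\!\!\int_{\mathbb R}\frac{\mathcal F\big(q(h)(e^h-1),t\big)-\log\big(1-q(h)+q(h)e^{u_{\mathcal N}(h)}\big)}{4\sinh^2(h/2)}\,dh\right\}. \tag{1}
$$

Here $\mathcal N$ is a Gaussian channel with one input mode, $u_{\mathcal N}$ describes its counting statistics, and $q:\mathbb R\to[0,1]$ is 1-Lipschitz. Up to a constant depending on $\mathcal N$, $\Sigma_\psi(\mathcal N)$ is the entropy density of $\psi$ after $\mathcal N$ acts on every site. The first term involves neither noise nor time, and the second does not involve $\psi$. Thus the function $\mathcal F$ of [1] governs the entropy of all these states. For products of blocks, we use (1) to prove an extensive non-Gaussian correction and, for small subsystem fractions and suitable large blocks, a dynamical Page transition.

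The proof adapts to quantum entropy the interpolation and cavity schemes of spin-glass theory [9], together with the idea of removing correlations by conditioning [10]. A classical relative of (1) was predicted for linear estimation with rotationally invariant matrices [11]; see [12] for rigorous results. The quantum ingredient is Theorem 2: modes that are nearly conditionally independent in every basis have the conditional entropies of a mixture of Gaussian states. Related exact characterizations are known for independent fermionic inputs, and for independent bosonic inputs with quantum memories [13]. We need an approximate statement for a joint state, uniform in the size of the memory.

*Outline* — Section 2 defines the model and states the formula. Section 3 proves it. Section 4 contains the applications, and Section 5 the open problems. Theorem 2 and an estimate on random states are proved in the appendices.

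## 2 Setup

### 2.1 The model and the initial states

The dynamics of $L$ fermionic modes is generated by

$$
dH=L^{-1/2}\sum_{j<k}\big(c_j^\dagger c_k\,dW^{jk}+\mathrm{h.c.}\big),
$$

with independent complex Brownian motions normalized by $|dW^{jk}|^2=dt$. The first $M$ sites start in a state $\psi_M$, and the others are empty. All states are even, that is, they commute with the fermion parity. We study the entropy $S_\ell(t)$ of the first $\ell\ge M$ sites, which is the entanglement entropy when $\psi_M$ is pure. In the thermodynamic limit, $\ell/L\to\theta\in(0,1)$ and $M/\ell\to\zeta\in(0,1]$.

Let $X$ be the upper-left $\ell\times M$ block of the one-particle propagator, and let $J=X^\dagger X$. Adding on-site Brownian potentials multiplies the propagator, in law, by diagonal phases on the left. This does not change $J$, so we may take the propagator to be Brownian motion on $U(L)$. Since $M\le\ell$, the law of $J$ is then invariant under conjugation by $U(M)$.

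The empirical spectral measure of $J$ converges in probability to the free Jacobi law $\nu_t$ [1, 14]. This law satisfies $\nu_0=\delta_1$ and, for polynomials $\chi$,

$$
\frac{d}{dt}\int\chi\,d\nu_t=\int(\theta-\lambda)\chi'\,d\nu_t+\theta\zeta\iint\lambda(1-\mu)\frac{\chi'(\lambda)-\chi'(\mu)}{\lambda-\mu}\,\nu_t(d\lambda)\nu_t(d\mu). \tag{2}
$$

The cumulant generating function of the filled domain wall is $\mathcal F(\alpha,t)=\int\log(1+\alpha\lambda)\,\nu_t(d\lambda)$.

For a block length $k$, divide the $M$ sites into $n=\lfloor M/k\rfloor$ consecutive blocks and a remainder. We call the sequence $\psi=(\psi_M)$ **regular** if there are a nonempty set $\mathcal B$ of block lengths and $k$-mode states $\varphi_k$, $k\in\mathcal B$, with the following two properties.

* **(R1)** For $k\in\mathcal B$ and every even block observable $x$, the average $\bar x$ of $x$ over the blocks satisfies $\psi_M\big((\bar x-\varphi_k(x))^2\big)\to0$.
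* **(R2)** $S(\psi_M)/M\to\inf_{k\in\mathcal B}S(\varphi_k)/k$.

A product $\varphi^{\otimes n}$ is regular, with $\mathcal B=\{k\}$, and we denote this sequence by $\varphi$. The restrictions of a clustering translation-invariant state on $\mathbb Z$ are regular, with $\mathcal B=\mathbb N$: clustering gives (R1), and subadditivity gives (R2). Finally, (R2) follows from (R1) whenever $\inf_kS(\varphi_k)/k=0$, as for states obeying an area law up to logarithms.

### 2.2 Entropy and particle fluctuations for Gaussian channels

By a *Gaussian state* we mean a state that obeys Wick's rule with $\langle c_ic_j\rangle=0$. A *Gaussian channel* $\mathcal N$ takes one input mode, appends finitely many modes in a Gaussian state, rotates all modes by a unitary matrix, and discards some of them. The channel $\mathcal N^{\otimes M}$ is covariant: a $U(M)$ rotation of its inputs only rotates its outputs. We write $S_0(\mathcal N)$ for the output entropy of the vacuum.

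Two examples will recur. The loss channel $\Lambda_\lambda$ outputs the mode $\sqrt\lambda\,c+\sqrt{1-\lambda}\,c'$ with $c'$ empty. The noise channel $\mathcal D_\delta$ does the same with $\lambda=1-\delta$ and $c'$ maximally mixed. Maximally mixed states are denoted by $\tau$.

Write $J=U^\dagger\mathrm{diag}(\lambda_j)U$. By the singular value decomposition of $X$,

$$
S_\ell(t)=S\Big(\big(\textstyle\bigotimes_{j=1}^M\Lambda_{\lambda_j}\big)(U\psi_M)\Big). \tag{3}
$$

Here $U\psi_M$ is the rotated state, and $U$ may be taken Haar distributed and independent of the $\lambda_j$.

We use strong subadditivity for fermions [15] and the following facts, in which $C$ consists of $K$ modes and $R$ of any finite number. We place $C$ first in the Jordan–Wigner order, so that channels on $C$ act on even states as ordinary tensor factors.

* **(E1)** $|S(C|R)|\le K\log2$. Hence two states that agree on a space of modes of bounded codimension have entropies differing by $O(1)$. This applies to (3) if we alter boundedly many input modes or channels, or alter $U$ by a matrix of bounded rank.
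* **(E2)** $S(C|R)$ is continuous in trace norm, with a modulus depending only on the dimension of $C$ [16].
* **(E3)** After $\mathcal D_\delta$ acts on each mode of $C$, any state $\omega$ satisfies $\kappa\,\tau\otimes\omega_R\le\omega\le\kappa^{-1}\tau\otimes\omega_R$, where $\kappa=\kappa(K,\delta)>0$.

The upper bound in (E3) holds for every state, with constant $4^K$. The lower bound holds because the Choi state of $\mathcal D_\delta^{\otimes K}$ has full rank: it is Gaussian, with occupations $(1\pm\sqrt{1-\delta})/2$.

Define

$$
\mathcal K[f]=\int_0^\infty\frac{f(h)+f(-h)}{4\sinh^2(h/2)}\,dh .
$$

A Gaussian state with number operator $N$ satisfies

$$
S=\mathcal K\big[\log\langle e^{hN}\rangle\big]. \tag{4}
$$

This is the Klich–Levitov relation [17] in the real form used in [4]. It suffices to check it for one mode of density $x$, where both sides vanish at $x=0$ and have derivative $\log\frac{1-x}{x}$.

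For a Gaussian channel, let $Z_{\mathcal N}(q,h)$ be the value of $\langle e^{hN}\rangle$ at the output when the input has density $q$. It is affine in $q$, so we can define $u_{\mathcal N}$ by

$$
Z_{\mathcal N}(q,h)=Z_{\mathcal N}(0,h)\big(1-q+qe^{u_{\mathcal N}(h)}\big).
$$

For $\Lambda_\lambda$ this gives $u_\lambda(h)=\log(1+\lambda(e^h-1))$. In general, the output correlation matrices for $q=1$ and $q=0$ differ by a positive matrix of rank at most one. By interlacing, $u_{\mathcal N}$ belongs to the set $\mathcal U$ of functions

$$
u(h)=\int_0^1\frac{\xi(x)(e^h-1)}{1+x(e^h-1)}\,dx,\qquad 0\le\xi\le1 .
$$

Let $\mathcal Q$ be the set of 1-Lipschitz functions $q:\mathbb R\to[0,1]$. Both $\mathcal U$ and $\mathcal Q$ are compact for locally uniform convergence. The functional

$$
\mathcal S(u,q)=\mathcal K\big[\log(1-q+qe^u)\big]
$$

is continuous on $\mathcal U\times\mathcal Q$, because the symmetrized numerator is $O(\min(h^2,h))$ uniformly.

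A *reservoir* $g$ is a Gaussian state of one mode $C$ and finitely many modes $R$. Put

$$
q_g(h)=\langle n_Ce^{hN_R}\rangle/\langle e^{hN_R}\rangle .
$$

The state tilted by $e^{hN_R}$ is Gaussian. If $\Gamma$ is its correlation matrix, then $q_g'=-\sum_{j\in R}|\Gamma_{Cj}|^2\in[-\frac14,0]$, so $q_g\in\mathcal Q$. Applying (4) to $\mathcal N(C)R$ and to $R$ gives

$$
S(\mathcal N(C)|R)_g=S_0(\mathcal N)+\mathcal S(u_{\mathcal N},q_g). \tag{5}
$$

### 2.3 The thermodynamic limit

For regular $\psi$ and a probability measure $\nu$ on $[0,1]$, set

$$
\Sigma_\psi(\mathcal N)=\inf_{k\in\mathcal B}\frac1kS\big(\mathcal N^{\otimes k}(\varphi_k)\big)-S_0(\mathcal N),\qquad
\Phi_\nu(u,q)=\int\mathcal S(u_\lambda,q)\,\nu(d\lambda)-\mathcal S(u,q).
$$

**Theorem 1.** *Let $\psi$ be regular. In (3), let $U$ be Haar distributed and independent of the $\lambda_j$, whose empirical measure converges in probability to $\nu$. Then the entropy (3), divided by $M$, converges in probability and in mean to*

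$$
s(\psi,\nu)=\inf_{\mathcal N}\Big\{\Sigma_\psi(\mathcal N)+\max_{q\in\mathcal Q}\Phi_\nu(u_{\mathcal N},q)\Big\}, \tag{6}
$$

*where $\mathcal N$ runs over Gaussian channels. In particular, for $M\le\ell$ and every fixed $t\geq0$, $S_\ell(t)/M\to s(\psi,\nu_t)$.*

For $\nu=\nu_t$ this is (1). In the stationary state the propagator is Haar distributed, and the restriction $M\le\ell$ is not needed. Taking $M=L$ gives $\nu=(1-\theta)\delta_0+\theta\delta_1$, so (6) also determines the Page curve of a regular state after a random free-fermion unitary.

## 3 The cavity method

### 3.1 Preliminary reductions

A Haar unitary is a product of $M$ independent complex reflections. Resampling one of them changes $U$ by rank at most two, and hence changes (3) by at most $4\log2$. By McDiarmid's inequality, the fluctuations of (3) at fixed $\lambda_j$ are $O(\sqrt M)$. It therefore suffices to study its Haar average.

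By (E2), changing one $\lambda_j$ changes (3) by an amount that is uniformly small when the change is small. After sorting the $\lambda_j$, we see that the average entropy per mode is a continuous function of their empirical measure, uniformly in $M$ and $\psi_M$. The right-hand side of (6) is also weakly continuous in $\nu$. We may thus assume that the $\lambda_j$ are independent with law $\nu$, and that $\nu$ has finite support containing $0$ and $1$.

It is useful to allow slightly more. Fix Gaussian channels $\mathcal N_0=\Lambda_0$, $\mathcal N_1=\Lambda_1$, $\mathcal N_2,\dots,\mathcal N_{r-1}$ and probabilities $p_a>0$. Give each mode of $U\psi_M$ an independent label $a$ with law $p$, and send it through $\mathcal N_a$. Let $\bar S(\psi_M)$ be the expected output entropy. We must show that $\bar S(\psi_M)/M\to s(\psi,\nu)$ when $\mathcal N_a=\Lambda_{\lambda_a}$ and $\nu=\sum_ap_a\delta_{\lambda_a}$.

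### 3.2 Conditionally Gaussian states

Let $C$ consist of $K\ge2$ modes. A unit vector $v\in\mathbb C^K$ splits $C$ into the mode $v$ and its complement $v^\perp$. For a state $\omega$ of $CR$, define

$$
\mathcal I(\omega)=\int I(v:v^\perp|R)_\omega\,dv,
$$

the conditional mutual information averaged uniformly over the sphere.

**Theorem 2.** *Let $\mathcal E(\omega)=\sum_i\beta_iS(\Theta_i(C)|R)_\omega$ be a finite real linear combination, where the $\Theta_i$ are arbitrary channels from $C$ to finite-dimensional systems. For each $\varepsilon>0$ there is $A<\infty$ such that, for every finite $R$ and every even state $\omega$,*

$$
\mathcal E(\omega)\ge\inf_g\mathcal E(g^{\otimes K})-\varepsilon-A\,\mathcal I(\omega).
$$

*The infimum is over reservoirs.*

The proof is in Appendix A. The last term is small in our setting, for the following reason.

**Lemma 3.** *Set aside $K$ modes of $U\psi_M$ as $C$, and let $R$ be the outputs of all the others. Suppose that the vector $m$ of their label counts is multinomial with $N$ trials and law $p$, shifted by a fixed vector. Any deterministic number of further modes may pass through one additional channel. Then $\mathbb E\,\mathcal I\to0$ as $N\to\infty$, uniformly in $M$ and $\psi_M$.*

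*Proof.* We ignore the event that a shifted count is negative, whose probability tends to zero. Let $f(m')$ be the Haar average of the entropy of one mode, conditioned on the outputs of all the others, when the counts are $m'$. Then $|f|\le\log2$. Label $0$ erases a mode and label $1$ keeps it. By rotation invariance,

$$
\mathbb E\,\mathcal I=\mathbb E f\big(m+(K-1)e_0\big)-\mathbb E f\big(m+(K-1)e_1\big).
$$

Condition on $m_0+m_1$ and on all other counts. The two arguments then differ by a bounded shift of a binomial variable whose variance diverges in probability. Their total variation distance tends to zero. ∎

### 3.3 The upper bound

Fix a Gaussian channel $\mathcal N$, and discard the last mode at a cost $O(1)$. Let $\bar S_i$ be the expected entropy when the first $i$ modes pass through $\mathcal N$ and the other $M-1-i$ carry random labels. Take $C$ to consist of mode $i+1$ and the discarded mode. Then $\bar S_i-\bar S_{i+1}$ is the expectation of

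$$
\sum_ap_aS(\mathcal N_a(C_1)|R)-S(\mathcal N(C_1)|R).
$$

Apply Theorem 2 to the negative of this quantity, and evaluate the reservoir terms by (5). By Lemma 3, the terms $\mathbb E\,\mathcal I$ sum over $i$ to $o(M)$.

By covariance, $\bar S_{M-1}=S(\mathcal N^{\otimes M}\psi_M)+O(1)$. By subadditivity, concavity and (R1), this is at most $\frac MkS(\mathcal N^{\otimes k}\varphi_k)+o(M)$ for each $k\in\mathcal B$. Therefore

$$
\limsup\frac{\bar S(\psi_M)}M\le\Sigma_\psi(\mathcal N)+\sum_ap_aS_0(\mathcal N_a)+\max_{q\in\mathcal Q}\Big[\sum_ap_a\mathcal S(u_{\mathcal N_a},q)-\mathcal S(u_{\mathcal N},q)\Big]. \tag{7}
$$

Loss channels have $S_0=0$, so this proves the upper bound in Theorem 1.

We record another consequence. Take a block product $\varphi$ and the list $\Lambda_0,\Lambda_1,\mathcal N'$, and let the first two weights tend to zero. By (E1) and covariance, (7) becomes

$$
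\Sigma_\varphi(\mathcal N')-\Sigma_\varphi(\mathcal N)\le\max_{q\in\mathcal Q}\big[\mathcal S(u_{\mathcal N'},q)-\mathcal S(u_{\mathcal N},q)\big]. \tag{8}
$$

This bound is uniform in $\varphi$ and in its block length.

### 3.4 The lower bound for independent blocks

Let $\psi_M=\varphi^{\otimes n}$ with $M=nk$, and let $\mathcal N_a=\Lambda_{\lambda_a}$. By merging blocks we may assume $k\ge2$. We compute the effect of adding one block.

In the system with $n+1$ blocks, the modes labelled $a$ span a random subspace $E_a\subset\mathbb C^M\oplus\mathbb C^k$, with dimension $m_a$ and projection $P_a$. We may assume that all $m_a\ge k$, since the opposite event has exponentially small probability. Let $\iota$ be the inclusion of the new block $\mathbb C^k$, and put

$$
G_a=\iota^\dagger P_a\iota,\qquad V_a=P_a\iota\,G_a^{-1/2},\qquad V=(V_0,\dots,V_{r-1}).
$$

Almost surely each $G_a$ is invertible, and $G_a\to p_a\mathbf 1$ in probability. The map $V$ is an isometry on $\mathbb C^{rk}$. Its range contains the new block, and $V^\dagger\iota=(G_a^{1/2})_a$.

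Fix an $r\times r$ orthogonal matrix $W$ with first column $(\sqrt{p_a})_a$. Complete the $k$ columns $(G_a^{1/2})_a$ to a unitary $W_G$, depending only on $G=(G_a)$, in such a way that $W_G\to W\otimes\mathbf 1_k$. The last $K=(r-1)k$ columns of $VW_G$ are orthonormal modes of the old system. We call them $C$. Then

$$
\mathbb C^M=C\oplus\bigoplus_aE_a^0,\qquad E_a^0=E_a\ominus\operatorname{ran}V_a .
$$

This construction commutes with the action of $U(M)$, which leaves $G$ fixed. Given $m$ and $G$, the decomposition and the basis of $C$ are therefore Haar distributed. Let $R$ be the outputs of the spaces $E_a^0$, and let $\omega$ be the state of $CR$.

Both systems can be described in terms of $\omega$.

* The entropy with $n+1$ blocks is $S(R)+S(\mathcal W_G(C)|R)$. The channel $\mathcal W_G$ appends $\varphi$ to $C$, rotates by $W_G$, and applies $\Lambda_{\lambda_a}^{\otimes k}$ to the $a$-th group of modes. By (E2), we can replace it by the channel $\mathcal W$ built from $W\otimes\mathbf 1_k$, at an expected cost $o(1)$.
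* Let $\xi$ count the last $k$ of the $M+k$ independent labels. Giving label $a$ to $k-\xi_a$ modes of $C$ produces the counts $m-\xi$, which have the correct law for $n$ blocks. Call this channel on $C$ $\Theta_\xi$. The expected entropy with $n$ blocks is then the expectation of $S(R)+S(\Theta_\xi(C)|R)$. Given $m$, the law of $\xi$ tends in probability to the multinomial law with $k$ trials.

Averaging $\xi$ over that limiting law, we obtain

$$
\bar S(\varphi^{\otimes(n+1)})-\bar S(\varphi^{\otimes n})=\mathbb E\,\mathcal E(\omega)+o(1),\qquad
\mathcal E=S(\mathcal W(C)|R)-\mathbb E_\xi S(\Theta_\xi(C)|R).
$$

Theorem 2 and Lemma 3, followed by a sum over $n$, give

$$
\liminf\bar S(\varphi^{\otimes n})/M\ge\inf_g\mathcal E(g^{\otimes K})/k. \tag{9}
$$

It remains to evaluate the right-hand side. A reservoir $g$ defines a Gaussian channel $\mathcal N_g$ as follows. Append $r-1$ copies of $g$, mix the input with their $C$-modes by $W$, and apply the losses $\lambda_a$. Output these $r$ modes together with all the $R$-modes. With $S_R$ the entropy of $R$ in $g$,

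$$
\frac{\mathcal E(g^{\otimes K})}k=\Sigma_\varphi(\mathcal N_g)+S_0(\mathcal N_g)-(r-1)S_R-\sum_a(1-p_a)\mathcal S(u_{\lambda_a},q_g). \tag{10}
$$

After weighting each reservoir by $e^{hN_R}$, the $r$ mixed modes have correlation matrix $q_g\mathbf 1+(q-q_g)\sqrt p\sqrt p^{\,T}$. With $\alpha_a=\lambda_a(e^h-1)$, the rank-one determinant formula yields

$$
Z_{\mathcal N_g}(q,h)=\langle e^{hN_R}\rangle^{r-1}\prod_a(1+\alpha_aq_g)\;\sum_ap_a\frac{1+\alpha_aq}{1+\alpha_aq_g}.
$$

Take the logarithm, use Jensen's inequality on the last sum, and apply $\mathcal K$. For every $q\in\mathcal Q$ this gives

$$
S_0(\mathcal N_g)+\mathcal S(u_{\mathcal N_g},q)\ge(r-1)S_R+\sum_a(1-p_a)\mathcal S(u_{\lambda_a},q_g)+\sum_ap_a\mathcal S(u_{\lambda_a},q).
$$

Combining this with (9) and (10), we find

$$
\liminf\frac{\bar S(\varphi^{\otimes n})}M\ge\inf_g\Big\{\Sigma_\varphi(\mathcal N_g)+\max_q\Phi_\nu(u_{\mathcal N_g},q)\Big\}\ge s(\varphi,\nu). \tag{11}
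$$

By (7), both inequalities are equalities. This proves Theorem 1 for block products.

### 3.5 Correlated initial states

Fix $k\in\mathcal B$. By (E1) and the decomposition into reflections, we may assume $M=nk$. Let $\bar\varphi\to\varphi_k$ be the average block marginal of $\psi_M$, and put $\sigma=\bar\varphi^{\otimes n}$.

Let $\Lambda$ denote the whole random channel in (3), followed by $\mathcal D_\delta^{\otimes M}$. By (E2), the added noise changes the entropy of any input by at most $M\varepsilon_\delta$, where $\varepsilon_\delta\to0$ with $\delta$. Define

$$
O=\mathbb E\,\Lambda^*\big(-\log\Lambda(\sigma)\big).
$$

Then $\operatorname{tr}\sigma O=\mathbb ES(\Lambda\sigma)$, and monotonicity of the relative entropy gives

$$
\mathbb ES(\Lambda\psi_M)\ge\operatorname{tr}\psi_MO-D(\psi_M\|\sigma),\qquad D(\psi_M\|\sigma)=nS(\bar\varphi)-S(\psi_M). \tag{12}
$$

We show in three steps that $\operatorname{tr}(\psi_M-\sigma)O=o(n)$.

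*Symmetry.* Block permutations and block parities are rotations in $U(M)$ that fix $\sigma$, so they fix $O$. We may therefore replace $\psi_M$ by its average $\bar\psi$ over the group they generate. This state commutes with every block parity. It is thus invariant under the ordinary permutations of $(\mathbb C^{2^k})^{\otimes n}$.

*Entropy of $\bar\psi$.* Let $\bar e_{ij}$ be the block average of a matrix unit $e_{ij}$. Then $(\bar e_{ij}-\varphi_k(e_{ij}))\bar\psi^{1/2}\to0$ in Hilbert–Schmidt norm. For even units this is (R1), and for odd units it follows from the block parities. Since $\|\bar e_{ij}\|\le1$, the Casimir operator $\sum\bar e_{i_1i_2}\cdots\bar e_{i_pi_1}$ converges in the same sense to $\operatorname{tr}\varphi_k^p$.

On the Schur–Weyl sector with Young diagram $y$, this operator equals $\sum_i(y_i/n)^p+O(1/n)$. So $y/n$ converges in probability to the spectrum of $\varphi_k$, as in spectrum estimation [18]. In each sector, $\bar\psi$ is maximally mixed on the representation of the symmetric group, whose log-dimension is $-\sum_iy_i\log(y_i/n)+O(\log n)$. Hence $S(\bar\psi)\ge nS(\varphi_k)-o(n)$, which means $D(\bar\psi\|\sigma)=o(n)$.

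*Regularity of $O$.* For each block $i$, there is a space of output modes of codimension $k$ that receives nothing from that block. By (E3), covariance and operator monotonicity of the logarithm, $-\log\Lambda(\sigma)$ is within $|\log\kappa|$ in norm of an even operator on that space. Apply $\Lambda^*$, and average over the randomness and the block parities. This gives an operator $O_i$, acting trivially on block $i$, with $\|O-O_i\|\le|\log\kappa|$. For such $O$ and a product state $\sigma$, the quantum Marton inequality [19] states that

$$
|\operatorname{tr}(\bar\psi-\sigma)O|\le|\log\kappa|\sqrt{2nD(\bar\psi\|\sigma)}.
$$

The right-hand side is $o(n)$, as required.

Finally, replacing one block at a time and using (E2) gives $\bar S(\sigma)=\bar S(\varphi_k^{\otimes n})+o(n)$. Let $M\to\infty$ and then $\delta\to0$ in (12). Using (11) and (R2),

$$
\liminf\frac{\bar S(\psi_M)}M\ge s(\varphi_k,\nu)-\Big[\frac{S(\varphi_k)}k-\inf_{j\in\mathcal B}\frac{S(\varphi_j)}j\Big].
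$$

By definition $s(\varphi_k,\nu)\ge s(\psi,\nu)$, and the bracket can be made arbitrarily small by the choice of $k$. This completes the proof of Theorem 1. ∎

## 4 Physical applications

### 4.1 An extensive non-Gaussian correction

Let $\varphi$ be a $k$-mode state, and let $\varphi^G$ be the Gaussian state with the same matrix $\langle c_i^\dagger c_j\rangle$. Then $s(\varphi^G,\nu)$ is the entropy density predicted by the evolved correlation matrix.

**Theorem 4.** *Suppose $\varphi\ne\varphi^G$. Choose a product of distinct Majorana operators, of least degree $m$, whose expectations in the two states differ, and let $\Delta$ be the difference. With $\bar\lambda=\int\lambda\,d\nu$,*

$$
s(\varphi,\nu)\le s(\varphi^G,\nu)-\frac{\bar\lambda^m|\Delta|^2}{2k}.
$$

*Proof.* By continuity we may take $\nu$ as in Section 3.4. By equality in (11), only the channels $\mathcal N_g$ are needed in (6). The two outputs have the same correlation matrix, and the logarithm of a Gaussian state is quadratic. Hence

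$$
k\big[\Sigma_{\varphi^G}(\mathcal N_g)-\Sigma_\varphi(\mathcal N_g)\big]=D\big(\mathcal N_g^{\otimes k}\varphi\,\big\|\,\mathcal N_g^{\otimes k}\varphi^G\big).
$$

The output mode with components $\sqrt{p_a\lambda_a/\bar\lambda}$ has the form $\sqrt{\bar\lambda}\,c+\sqrt{1-\bar\lambda}\,c'$, where $c'$ is an ancillary mode. Form the chosen Majorana product from these output modes. By minimality of $m$, its expectations differ by $\bar\lambda^{m/2}\Delta$. Pinsker's inequality concludes the proof. ∎

By (2), $\bar\lambda=\theta+(1-\theta)e^{-t}\ge\theta$, so the correction never disappears. For example, the fermion-sampling input $(|1100\rangle+|0011\rangle)/\sqrt2$ has $k=m=4$ and $|\Delta|=1$. Its entropy density is at least $\theta^4/8$ below the Gaussian prediction at all times.

### 4.2 A dynamical Page transition

Let $H_2$ be the binary entropy, and define

$$
s_A(\nu)=\int H_2(\lambda/2)\,d\nu,\qquad s_B(\nu)=\int H_2\big((1-\lambda)/2\big)\,d\nu .
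$$

**Theorem 5.** *For even $k$, there are pure $k$-mode states $\phi_k$ with exactly $k/2$ particles such that the following holds.*

1. *As $k\to\infty$, $s(\phi_k,\nu)\to\min\{s_A(\nu),s_B(\nu)\}$ uniformly in $\nu$.*
2. *Let $M=\ell$, and fix a sufficiently small $\theta>0$. For all large $k$, the function $t\mapsto s(\phi_k,\nu_t)$ attains its maximum over $[\frac12,1]$ at an interior point $t_k$ where it is not differentiable. Moreover, $t_k\to t_*=\log2+O(\sqrt\theta)$.*
3. *For all large $k$, the stationary Page curve $\theta\mapsto s(\phi_k,(1-\theta)\delta_0+\theta\delta_1)$ is not differentiable at $\theta=\frac12$.*

Items 2 and 3 hold at fixed $k$, so the initial correlations have finite range. They do not follow from item 1, since smooth functions can converge to a corner.

*Proof of item 1.* Put $q_A=\frac12$ and $q_B=(1+e^h)^{-1}$. These are the functions $q_g$ of a maximally mixed mode and of a maximally entangled mode. Put $\gamma_A=0$ and $\gamma_B=\log2$. By (5), for $X\in\{A,B\}$ and any $u\in\mathcal U$,

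$$
s_X(\nu)=\gamma_X+\mathcal S(u,q_X)+\Phi_\nu(u,q_X). \tag{13}
$$

Appendix B provides states $\phi_k$ and numbers $\varepsilon_k\to0$ such that, for all Gaussian channels,

$$
\Sigma_{\phi_k}(\mathcal N)\ge\min_X\big\{\gamma_X+\mathcal S(u_{\mathcal N},q_X)\big\}-\varepsilon_k. \tag{14}
$$

Together with (6) and (13), this gives $s(\phi_k,\nu)\ge\min(s_A,s_B)-\varepsilon_k$.

Conversely, subadditivity and concavity in (3) give $s(\phi_k,\nu)\le s_A$. Since the state is pure, (3) is unchanged when every $\lambda_j$ is replaced by $1-\lambda_j$. Hence also $s(\phi_k,\nu)\le s_B$.

*Proof of items 2 and 3.* Let $x$ stand for $t\in[\frac12,1]$ or for $\theta\in[\frac14,\frac34]$, and write $\nu_x$ for the corresponding measure. Put $Y_x(q)=\int\mathcal S(u_\lambda,q)\,d\nu_x$. We need three properties:

* $\partial_xY_x(q)$ exists and is jointly continuous in $(x,q)$;
* $s_A$ and $s_B$ have nonzero derivatives of opposite signs, and cross at an interior point $x_*$;
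* $\nu_{x_*}$ is not a point mass.

They are immediate for the stationary family.

For the time-dependent family, $\nu_t$ is the law of $|Pw_tP|^2$ in the algebra compressed by $P$. Here $w_t$ is a unitary of trace $e^{-t/2}$, free from the projection $P$ of trace $\theta$. The free compression of a centred self-adjoint element $b$ by a projection of trace $1/j$ has the law of the mean of $j$ free copies of $b$, and so has norm at most $3\|b\|/\sqrt j$ [20]. Enlarge $P$ to trace $1/\lfloor1/\theta\rfloor$, and apply this to the real and imaginary parts of $w_t-e^{-t/2}$. It follows that $\nu_t$ is supported within $O(\sqrt\theta)$ of $e^{-t}$, hence in $[\frac14,\frac34]$ for small $\theta$.

Equation (2) then extends to $\chi\in C^2[\frac14,\frac34]$, and its right-hand side equals $-e^{-t}\chi'(e^{-t})+O(\sqrt\theta\,\|\chi\|_{C^2})$. This gives the second property, with $t_*=\log2+O(\sqrt\theta)$. The first holds because, by dominated convergence, $\lambda\mapsto\mathcal S(u_\lambda,q)$ depends continuously on $q$ in $C^2[\frac14,\frac34]$. The third holds because (2) gives $\frac d{dt}\mathrm{Var}(\nu_t)=-2\mathrm{Var}(\nu_t)+2\theta\bar\lambda(1-\bar\lambda)$.

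Write $s_k(x)=s(\phi_k,\nu_x)$ and $\Phi_x=\Phi_{\nu_x}$. For item 2, let $x_k$ be a maximum point of $s_k$; then $x_k\to x_*$ by item 1. For item 3, let $x_k=\frac12$, about which $s_k$ is symmetric. In either case, differentiability at $x_k$ forces $s_k'(x_k)=0$. Suppose that this happens for infinitely many $k$.

Take a minimizing sequence in (6) at $x_k$, and use the compactness of $\mathcal U$. This gives a function $u_k\in\mathcal U$ and a number $\Sigma_k$, satisfying (14), such that

$$
s_k(x)\le\Sigma_k+\max_q\Phi_x(u_k,q)\quad\text{for all }x,\text{ with equality at }x_k. \tag{15}
$$

Along a subsequence, $u_k\to u$ and the minimum in (14) is attained by the same $X$. Since $s_k\le s_X$, equations (13)–(15) give

$$
\max_q\Phi_{x_k}(u_k,q)\le\Phi_{x_k}(u_k,q_X)+\varepsilon_k .
$$

Therefore $q_X$ maximizes $\Phi_{x_*}(u,\cdot)$.

We claim that it is the only maximizer. Small, smooth, compactly supported perturbations of $q_X$ stay in $\mathcal Q$. So for each $h\ne0$, the value $q_X(h)$ is a critical point of the integrand. In the variable $z=qe^u/(1-q+qe^u)$, that integrand is

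$$
\int\log\big(1-z+ze^{u_\lambda-u}\big)\,\nu_{x_*}(d\lambda),
$$

which is strictly concave because $\nu_{x_*}$ is not a point mass. This proves the claim.

By compactness, any maximizer $q$ of $\Phi_x(u_k,\cdot)$ is close to $q_X$ when $k$ is large and $x$ is close to $x_*$. From (15),

$$
s_k(x)-s_k(x_k)\le Y_x(q)-Y_{x_k}(q)=(x-x_k)\big(s_X'(x_*)+o(1)\big),
$$

where $o(1)$ vanishes as $k\to\infty$ and $x\to x_*$. Since $s_X'(x_*)\ne0$, for large $k$ the function $s_k$ falls at least linearly on one side of $x_k$. This contradicts $s_k'(x_k)=0$. ∎

By $U(M)$ invariance, the noise-averaged counting statistics depends on $\psi_M$ only through the distribution of its particle number. The states of Theorem 5 therefore have the same averaged counting statistics as a Slater determinant with $M/2$ particles. The latter is equivalent to a filled domain wall with $\zeta=\frac12$. For small $\theta$ its entropy density is differentiable on $[\frac12,1]$, by (2) and the support bound above. The transition is thus a non-Gaussian effect that averaged transport does not detect.

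## 5 Outlook

We have determined the leading-order entropy dynamics of regular non-Gaussian states released into the vacuum in the all-to-all QSSEP. The Jacobi eigenvalues no longer form the entanglement spectrum. They act as transmission coefficients, and their generating function $\mathcal F$ remains the only dynamical input.

Several questions are left open. At finite times we have assumed that the rest of the system starts empty. Non-Gaussian states on both sides of the cut would require two coupled channels, and our Jensen argument does not cover that case. Theorem 2 is proved by compactness and gives no convergence rate. Finally, the blocks in Theorem 5 are not explicit, and it would be interesting to find the smallest block that produces a transition.

## Appendix A. Proof of Theorem 2

**Step 1: regularization.** Suppose that the theorem fails for some $\varepsilon$. Since $\mathcal E$ is bounded, there are states $\omega_n$ of $CR_n$ with $\mathcal I(\omega_n)\to0$ and $\mathcal E(\omega_n)<\inf_g\mathcal E(g^{\otimes K})-\varepsilon$. By (E2), the functions $v\mapsto I(v:v^\perp|R_n)$ are equicontinuous, so they tend to zero for every $v$.

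Apply $\mathcal D_\delta^{\otimes K}$ to $C$. By covariance and data processing, none of these mutual informations increases. For small $\delta$, the value of $\mathcal E$ changes by less than $\varepsilon/2$. Then mix in the maximally mixed state with weight $1/n$, which changes all conditional entropies by $o(1)$. Now the marginal $\rho_n$ on $R_n$ is faithful, and the bounds (E3) hold uniformly in $n$.

Below, limits in $n$ are taken along a fixed free ultrafilter. We reach a contradiction by proving that $\lim\mathcal E(\omega_n)\ge\inf_g\mathcal E(g^{\otimes K})$.

**Step 2: the limiting algebra.** We use the Ocneanu ultraproduct. Given matrix algebras with faithful states $\rho_n$, call a bounded sequence $(x_n)$ null if $\rho_n(x_n^\dagger x_n+x_nx_n^\dagger)\to0$. The ultraproduct consists of the bounded sequences that preserve null sequences under left and right multiplication, modulo null sequences. It is a von Neumann algebra, and $\rho=\lim\rho_n$ is a faithful normal state on it. By [21, Theorem 4.1], the modular group of $\rho$ acts term by term.

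Let $\mathcal R$ be the ultraproduct of the algebras of $R_n$. Call a sequence of states on $M_d(\mathbb C)\otimes R_n$ *admissible* if it is bounded above and below by fixed positive multiples of $\tau\otimes\rho_n$. All admissible sequences have the same null sequences, so they all have ultraproduct $M_d(\mathbb C)\otimes\mathcal R$.

For admissible sequences $\eta_n,\eta_n'$ with limits $\eta,\eta'$, we claim that

$$
D(\eta_n\|\eta_n')\to D(\eta\|\eta'). \tag{16}
$$

Indeed, applying the cited theorem to $(\eta_n\oplus\eta'_n)/2$ shows that the Connes cocycle $[D\eta':D\eta]_t$ is represented by $\eta_n'^{\,it}\eta_n^{-it}$. The function $t\mapsto\eta([D\eta':D\eta]_t)$ is the characteristic function of a probability measure with mean $-D(\eta\|\eta')$. The corresponding measures at finite $n$ therefore converge to it. Their second moments are $\operatorname{tr}\eta_n(\log\eta_n'-\log\eta_n)^2$, which are bounded by admissibility. Hence the means converge, and (16) follows.

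For a channel $\Theta$, restrict its output space to the support of $\Theta(\tau)$, of dimension $d$. Then $\Theta(\omega_n)$ is admissible, and

$$
S(\Theta(C)|R_n)=\log d-D\big(\Theta(\omega_n)\,\|\,\tau\otimes\rho_n\big).
$$

We use the same formula to define conditional entropies in the limit state $\omega$ on $\mathcal M=M_{2^K}(\mathbb C)\otimes\mathcal R$. By (16), $\mathcal E(\omega_n)\to\mathcal E(\omega)$.

**Step 3: anticommutation under the modular flow.** Let $\sigma_t$ be the modular group of $\omega$. The total parities define a unitary $P\in\mathcal M$, fixed by $\sigma_t$.

For a subspace $V\subset\mathbb C^K$, let $E_V$ be the average of conjugations by the finite group generated by the operators $P\gamma$. Here $\gamma$ runs over the Majorana operators of an orthonormal basis of $V$. At finite $n$, this map traces out the modes of $V$. On $\mathcal M$ it is a normal conditional expectation. The maps $E_v$ and $E_{v^\perp}$ commute and preserve admissibility, and

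$$
I(v:v^\perp|R_n)=D(\omega_n\|\omega_nE_v)-D(\omega_nE_{v^\perp}\|\omega_nE_vE_{v^\perp}).
$$

By (16), the finite relative entropy $D(\omega\|\omega E_v)$ is unchanged by restriction to the subalgebra $E_{v^\perp}(\mathcal M)$. Petz's theorem [22] states that, in this situation, the cocycle $[D\omega:D(\omega E_v)]_t$ belongs to the subalgebra.

The annihilation operator $c(v)$ is fixed by the modular group of $\omega E_v$. Thus $\sigma_t(c(v))$ is the conjugate of $c(v)$ by this cocycle, and it lies in $E_{v^\perp}(\mathcal M)$. It is odd, and it commutes with $P\gamma$ for every Majorana operator $\gamma$ of $v^\perp$. So it anticommutes with these $\gamma$. Applying the flow again, we get

$$
\{\sigma_t(c(v)),\sigma_s(c(w))\}=\{\sigma_t(c(v)),\sigma_s(c(w))^\dagger\}=0\qquad\text{for }v\perp w.
$$

Use the orthogonal pairs $(e_j,e_l)$, $(e_j+e_l,e_j-e_l)$ and $(e_j+ie_l,e_j-ie_l)$, for $j\ne l$. They give, for all $j$ and $l$,

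$$
\{\sigma_t(c_j),\sigma_s(c_l)\}=0,\qquad\{\sigma_t(c_j),\sigma_s(c_l)^\dagger\}=\delta_{jl}\,Q(t,s), \tag{17}
$$

with $Q$ independent of $j$.

Let $\mathcal M_0$ be the von Neumann algebra generated by all the $\sigma_t(c_j)$. Since $K\ge2$, we can express $Q(t,s)$ through a mode different from any given $j$. It therefore commutes with the fields of mode $j$ and with their adjoints. So the operators $Q(t,s)$ generate a central subalgebra $\mathcal Z\cong L^\infty(\Omega,\pi)$ of $\mathcal M_0$, where $\pi$ represents the restriction of $\omega$.

**Step 4: Wick's rule.** We follow Gaudin's argument [23], with coefficients in $\mathcal Z$. Let $\omega_{\mathcal Z}:\mathcal M_0\to\mathcal Z$ be the conditional expectation preserving $\omega$. It vanishes on odd elements.

For $f(x)=\int\hat f(t)e^{itx}dt$ in $C_c^\infty(\mathbb R)$, consider the smeared field $y_0=\int\hat f(t)\sigma_t(c)\,dt$, where $c$ is some $c_j$ or $c_j^\dagger$. Let $y_0'$ be the field with $f$ replaced by $f/(1+e^{-x})$. It is analytic for the flow, and $y_0=y_0'+\sigma_i(y_0')$.

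Let $Y=y_1\cdots y_p$ be a product of an odd number of smeared fields. For $z\in\mathcal Z$, the KMS condition gives $\omega(zy_0Y)=\omega(z\{y_0',Y\})$. For $p=1$, this says that $\omega_{\mathcal Z}(y_0y_1)=\{y_0',y_1\}$. For general $p$, expanding the anticommutator by (17) yields

$$
\omega_{\mathcal Z}(y_0Y)=\sum_{l=1}^p(-1)^{l-1}\omega_{\mathcal Z}(y_0y_l)\;\omega_{\mathcal Z}(y_1\cdots y_{l-1}y_{l+1}\cdots y_p).
$$

This is Wick's rule. It extends to the unsmeared fields $\sigma_t(c)$ by bounded strong approximation. By (17), the two-point functions vanish between different modes and between two annihilators, and they do not depend on the mode.

**Step 5: return to finite reservoirs.** The algebra $\mathcal M_0$ is invariant under $\sigma_t$. By Takesaki's theorem [24], there is an $\omega$-preserving conditional expectation from $\mathcal M$ onto it. Since $\mathcal M_0$ contains the algebra of $C$, it has the form $M_{2^K}(\mathbb C)\otimes\mathcal R_0$, and the expectation acts only on the second factor. By monotonicity of the relative entropy in both directions, replacing $\mathcal R$ by $\mathcal R_0$ does not change $\mathcal E(\omega)$.

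Enumerate the rationals as $t_0=0,t_1,\dots$. Let $\mathcal A_m$ be generated by $\mathcal Z$ and the fields $\sigma_{t_l}(c_j)$ with $l\le m$. These algebras increase to $\mathcal M_0$.

At each point of $\Omega$, apply the Gram–Schmidt procedure to the positive matrix $Q(t_l,t_{l'})$, with the same coefficients for every $j$. Null combinations vanish, because $\{y,y^\dagger\}=0$ implies $y=0$. After a countable partition of $\Omega$, the coefficients are bounded and the rank $d$ is constant on each piece. On such a piece we obtain $Kd$ canonical modes, including the original $c_j$, and $\mathcal A_m$ is the algebra of bounded functions with values in the algebra of these modes.

By Step 4, the state at a point $x\in\Omega$ is $g_{m,x}^{\otimes K}$ for some reservoir $g_{m,x}$. The relative entropy is an integral over the classical variable $x$, and it converges along increasing sequences of subalgebras that generate the whole algebra [25, Chapter 5]. Therefore

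$$
\mathcal E(\omega)=\lim_{m\to\infty}\int\mathcal E\big(g_{m,x}^{\otimes K}\big)\,\pi(dx)\ge\inf_g\mathcal E(g^{\otimes K}).
$$

This is the required contradiction. ∎

## Appendix B. Derivation of Eq. (14)

We first fix $\mathcal N$ and use a standard decoupling calculation [26]. Let $V$ be a Stinespring isometry of $\mathcal N^{\otimes k}$, with output $A$ and environment $B$. The spectra of the two marginals of $V\tau V^\dagger$ are $k$-fold products. By (5), their entropies are $kS_A$ and $kS_B$, where

$$
S_X=S_0(\mathcal N)+\gamma_X+\mathcal S(u_{\mathcal N},q_X).
$$

Let $\Pi_X$ project onto the eigenvalues of the marginal on $X$ that are at most $e^{-k(S_X-\varepsilon)}$. The remaining eigenvalues have exponentially small total weight.

Choose $\phi$ uniformly at random in the half-filled sector, so that $\mathbb E|\phi\rangle\langle\phi|\le(k+1)\tau$. The vector $\chi=\Pi_A\Pi_BV\phi$ then satisfies $\mathbb E\|\chi-V\phi\|^2\to0$. With $\bar\chi=\mathbb E|\chi\rangle\langle\chi|$, the second-moment formula for a random vector gives

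$$
\mathbb E\operatorname{tr}\chi_A^2\le\operatorname{tr}\bar\chi_A^2+\operatorname{tr}\bar\chi_B^2\le2(k+1)e^{-k(\min_XS_X-\varepsilon)}.
$$

Use Markov's inequality, the bound $S(\rho)\ge-\log\operatorname{tr}\rho^2$, and Fannes' inequality. They show that $S(\mathcal N^{\otimes k}\phi)/k\ge\min_XS_X-2\varepsilon$ with probability tending to one.

Since $\mathcal U$ is compact, there is a finite family of channels that approximates every Gaussian channel within $\varepsilon$ in the distance $\max_q|\mathcal S(u,q)-\mathcal S(u',q)|$. For large $k$, a single $\phi$ satisfies the preceding bound for the whole family. By (8), this $\phi$ satisfies (14) for all channels, with error $4\varepsilon$. Letting $\varepsilon$ decrease slowly with $k$ proves the claim. ∎
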